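\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\LO}{\mathsf{O}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bcfw}{\textsc{Bcfw}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Optimal Parallel and Distributed Frank-Wolfe Algorithms\\ beyond Euclidean Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much parallel calls to linear oracles can speed up smooth convex minimization over a product of polytopes, in every $\ell_p$ geometry. Let $W$ be the oracle complexity of sequential Block-Coordinate Frank-Wolfe. With $\tau$ workers and no assumption on how the blocks are coupled, the optimal number of rounds is $W/\tau+W^{\theta(p)}$ up to logarithmic factors, where $\theta(p)=1$ for $p<2$, $\theta(2)=1/3$, and $\theta(p)=p/(2p-2)$ for $p>2$. The Euclidean case is thus a point of discontinuity. The bounds for $p\ge2$ are attained by an asynchronous algorithm that needs no knowledge of the delays. In contrast, bounded affine-invariant curvature alone allows no speedup at all, even on polytopes with $\mathrm{poly}(W,\log\tau)$ vertices. As an application, linear min-max problems take $\widetilde\Theta(1/\epsilon)$ rounds of best responses, where multiplicative weights uses about $1/\epsilon^2$.
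\end{abstract}

\section{Introduction}
Frank-Wolfe (FW) methods \cite{fw,jaggi} reach their feasible set only through linear minimization. We study them on block-separable problems
\begin{equation}\label{eq:prob}
\min_x\ f(x)\quad\text{s.t.}\quad x=[x_{(1)},\dots,x_{(n)}]\in\cM=\textstyle\prod_{i=1}^n\cM_i ,
\end{equation}
where each $\cM_i$ is a polytope with at most $N\ge 2$ vertices, given by an exact \emph{linear oracle}. In structured prediction and routing, $N$ is huge, $\log N$ is modest, and the oracle is the expensive step.

Block-Coordinate Frank-Wolfe (\bcfw) \cite{bcfw} reaches accuracy $\epsilon$ with about $nC_f^{\otimes}/\epsilon$ sequential calls, where $C_f^\otimes$ is the sum of the block curvatures. Wang et al.~\cite{wang} asked how many of these calls can run concurrently, and how stale their answers may be. They obtain a speedup when the blocks are weakly coupled. For strongly coupled blocks, such as the worst case of the structural SVM, their bound does not improve with more workers.

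Randomized smoothing was later found to give a speedup that needs no decoupling \cite{dubois,dg24}. Its dimension-free form, however, is Euclidean, while one of the attractions of FW is that its sequential guarantee holds in every norm. We ask what parallelism is worth in other geometries. Consider
\begin{equation}\label{eq:smooth}
f(x)=F(Ax)+\ip{c}{x},\qquad F(v')\le F(v)+\ip{\nabla F(v)}{v'-v}+\tfrac12\|v'-v\|_p^2\quad\forall v,v'\in\R^d,
\end{equation}
with $F$ convex and differentiable and $Ax=\sum_iA_ix_{(i)}$. Define
\[
B_i=\max_{s,s'\in\cM_i}\|A_i(s-s')\|_p^2,\qquad B\ge\frac1n\sum_iB_i,\qquad W=\frac{n^2B}{\epsilon}.
\]
We assume that $B$ is known and $W\ge1$. Since $C_f^\otimes\le nB$, the number $W$ is the usual sequential bound, whatever $p$ is. The parallel complexity turns out to be governed by the exponent
\[
\theta(p)=\begin{cases}1,&1\le p<2,\\ 1/3,&p=2,\\ p/(2p-2),&2<p<\infty,\\ 1/2,&p=\infty.\end{cases}
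\]

\textbf{Contributions.}
\begin{itemize}
\item For $p\ge2$, an algorithm that uses $\tO((n+W)/\tau+(W\log N)^{\theta(p)})$ rounds of $\tau$ calls, for arbitrarily coupled blocks (Theorem~\ref{thm:upper}).
\item Lower bounds showing that $\theta(p)$ is optimal for every $p\in[1,\infty]$, against all randomized methods (Theorem~\ref{thm:lower}).
\item An impossibility theorem under curvature alone. No method gains more than a constant factor over one worker running \bcfw, even with far more workers than vertices (Theorem~\ref{thm:curv}).
\item A guarantee under arbitrary delays, in which a delay $\kappa$ costs an additive $\tO(\kappa(W\log N)^{\theta(p)})$ calls (Theorem~\ref{thm:delay}).
\end{itemize}

\textbf{Parallel Frank-Wolfe.} The block methods of \cite{wang,braun} update several blocks at once. Dubois-Taine et al.~\cite{dubois} perturb the oracle and accelerate the smoothed dual. They obtain $\tO(\epsilon^{-1/2})$ rounds in any norm, with constants that depend on the perturbation and grow polynomially with the dimension in their examples. Theorem~\ref{thm:lower} shows that no such rate can be free of polynomial factors in $d$ and $N$ when $p\notin\{2,\infty\}$. At $p=\infty$, Theorem~\ref{thm:upper} removes those factors.

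\textbf{Parallel nonsmooth optimization.} FW is dual to mirror descent \cite{bach}. In Euclidean space, the best dependence on accuracy comes from Gaussian smoothing combined with ball acceleration \cite{bubeck,ball,resque}. In particular, Carmon et al.~\cite{resque} reuse Gaussian queries at nearby points by reweighting them. Diakonikolas and Guzm\'an \cite{dg24} showed that for few linear pieces the smoothing error involves $\log N$ in place of the dimension. The exponent $1/3$ at $p=2$ is what these ideas together suggest, and we include it because the same proof covers it. Our main subject is $p\ne2$. There the algorithm uses noise whose shape follows the iterate, so the smoothed dual need not be concave.

\textbf{Lower bounds.} We use the chain of Nemirovski \cite{nem} and a wall in the sense of Bubeck et al.~\cite{bubeck}. Parallel lower bounds in $\ell_p$ spaces appear in \cite{dg20}. Those arguments confine the queries to a ball or use non-polyhedral terms, and \cite{dg24} explains how queries outside the ball can defeat them. A linear oracle may be queried anywhere, so our walls must work for every query and have few vertices.

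\textbf{Asynchronous algorithms.} We borrow the idea of discarding answers computed far from the current point from \cite{cohen}, and that of measuring delay by a quantile from \cite{attia}. Correcting speculative work by rejection is standard in parallel sampling \cite{anari}. Our inner loop resembles gradient sliding \cite{lan}.

\textbf{Notation.} We write $q$ for the conjugate exponent of $p$, $F^*$ for the convex conjugate, and $\odot$ for the entrywise product. The oracle is a measurable selection $\LO_i(u)\in\arg\min_{s\in\cM_i}\ip{A_i^Tu+c_{(i)}}{s}$, and $\LO(u)$ stacks the $n$ answers. The duality gap is
\[
\Gap(x,y)=f(x)+F^*(y)-\phi(y)\ \ge\ f(x)-\min_{\cM}f,\qquad \phi(y)=\min_{s\in\cM}\ip{A^Ty+c}{s}.
\]
In upper bounds, $\tO$ hides a polynomial in $p$ and $\log(2nW\log 2N)$, with $\log 2d$ replacing $p$ when $p=\infty$. In lower bounds, constants depend on $p$ and $\widetilde\Omega$ hides powers of $\log(\tau W)$.

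\section{Algorithm}
Let $2\le p<\infty$. Algorithm~\ref{alg} runs \bcfw{} with a constant step and three modifications.

First, each \emph{stage} regularizes the dual around its starting point $\bar y$. Define $G$ by
\begin{equation}\label{eq:G}
G^*(u)=F^*(u)+\tfrac1{32}\|u-\bar y\|_q^q ,
\end{equation}
and let $z=\nabla G(Ax)$ play the role of the gradient. The regularizer comes with a distance and a noise shape:
\[
\rho(z,z')=\|\mu(z)-\mu(z')\|_2,\quad \mu(z)_j=\mathrm{sgn}(z_j-\bar y_j)|z_j-\bar y_j|^{q/2},\quad \sigma(z)_j=\sqrt\gamma\,|z_j-\bar y_j|^{1-q/2}.
\]
Here $\gamma$ is a small parameter, and $\sigma_j\equiv\sqrt\gamma$ when $p=2$.

Second, workers query the oracle at $(1-\gamma)y+\gamma(z+\sigma(z)\odot\xi)$, with $\xi$ standard Gaussian. The \emph{anchor} $y$ changes only at the end of an \emph{epoch} of $m$ updates.

Third, the server applies a rejection test to each answer. For an answer computed at an old gradient $\tilde z$, the test uses the shift $h\in\R^d$ given by
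\begin{equation}\label{eq:h}
h_j=\frac{z_j-\tilde z_j}{\sigma(\tilde z)_j}\ \text{ if $p=2$ or }|z_j-\bar y_j|\le2|\tilde z_j-\bar y_j|,\qquad h_j=0\ \text{ otherwise},
\end{equation}
with $0/0=0$. On the first group of coordinates, an accepted query looks as if it had been centered at the current $z$. The other coordinates stay stale, but the regularizer makes it costly for them to move.

\begin{algorithm}[t]
\caption{Speculative Block-Coordinate Frank-Wolfe}\label{alg}
\begin{algorithmic}
\STATE \textsc{Server}
\STATE \textbf{Input:} a feasible $x$ and the parameters \eqref{eq:par}.
\STATE 0. Set $y=\nabla F(Ax)$. Let the workers return $\LO_i(y)$ for uniformly random $i$ until all blocks have been seen. Set $x=\LO(y)$ and rescale $f$ so that $n^2B=1$.
\FOR{each of $J$ stages}
\STATE 1. Set $\bar y=y$ and $z=\nabla G(Ax)$.
\FOR{each of $K$ epochs}
\WHILE{fewer than $m$ answers have been accepted in this epoch}
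\STATE 2. Publish $(\bar y,y,z)$ and read the next answer $(i,s,\tilde z,\xi)$. Call it \emph{close} if it was issued in this epoch and $\rho(z,\tilde z)^2\le\gamma/(72\Lambda_0)$.
\STATE 3. If it is close, accept it with probability $\min\{1,\frac12\exp(\ip{\xi}{h}-\frac12\|h\|_2^2)\}$.
\STATE 4. If accepted, set $x_{(i)}=x_{(i)}+na(s-x_{(i)})$ and $z=\nabla G(Ax)$.
\ENDWHILE
\STATE 5. Set $y=(1-\gamma)y+\gamma z$.
\ENDFOR
\STATE 6. Rescale $f$ by the factor $2$.
\ENDFOR
\STATE \textbf{Output:} $(x,y)$, in the original scale.
\STATE \textsc{Each worker, repeatedly}
\STATE a. Read the latest $(\bar y,y,z)$ available. Draw $i$ uniformly from $[n]$ and $\xi\sim\mathcal N(0,I_d)$.
\STATE b. Compute $s=\LO_i\big((1-\gamma)y+\gamma(z+\sigma(z)\odot\xi)\big)$ and send $(i,s,z,\xi)$.
\end{algorithmic}
\end{algorithm}

Rescaling $f$ by $t$ means replacing $(F,A,c,y)$ with $(tF(\cdot/\sqrt t),\sqrt tA,tc,\sqrt ty)$. This preserves \eqref{eq:smooth} and multiplies $B$ and $\Gap$ by $t$. For the parameters, let $\Lambda$ be the least positive integer with $2^\Lambda\ge n+2000\Lambda W$, and set
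\begin{equation}\label{eq:par}
\begin{gathered}
w=\sqrt{40W\ln N},\qquad \delta=\frac1{6144\,p\Lambda^2},\qquad \gamma=(\delta/w)^{2\theta(p)},\\
m=\text{the least power of two that is at least }\max\{2,\,2\gamma(n+2000\Lambda W)\},\\
a=1-(1-\gamma)^{1/m},\quad K=\lceil3/\gamma\rceil,\quad J=\lceil\log_2(20W)\rceil,\quad \Lambda_0=\ln(20JKm).
\end{gathered}
\end{equation}
We count oracle calls and rounds of calls. Evaluating $\nabla G$ is a strongly convex problem that does not involve $\cM$. The server solves one per update, and we do not charge for this.

\subsection{Main convergence results}
In a \emph{round}, $\tau$ oracle calls are chosen from past answers and made simultaneously.

\begin{theorem}[Round complexity]\label{thm:upper}
Let $2\le p\le\infty$ and assume \eqref{eq:smooth}. With probability at least $3/4$, Algorithm~\ref{alg} returns $x\in\cM$ and $y$ with $\Gap(x,y)\le\epsilon$ within
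\[
\tO\Big(\frac{n+W}{\tau}+(W\log N)^{\theta(p)}\Big)
\]
rounds. For $p=\infty$ it is run with the exponent $3+\ln(dW\ln N)$ and with $e^2B$ in place of $B$.
\end{theorem}

\textbf{Speedup.} Up to logarithms, the speedup over the \bcfw{} bound is linear until $\tau\approx W^{1-\theta(p)}$. This requires no incoherence between blocks, and $\tau$ may exceed $n$.

\textbf{The case $p<2$.} Here one worker attains $\tO(n+W)$ calls. After Step~0 the error $e_0$ is at most $n^2B/2$. Plain \bcfw{} with constant step $na$ satisfies $\E e_{t+1}\le(1-a)\E e_t+a^2n^2B/2$, so it suffices to take $a=1/(n+10W)$.

\subsection{Limits of parallelism}
For the lower bounds, a method knows $f$ and one feasible point. It may randomize, compute without limit, and send any linear objective to any block. It \emph{solves} a class if on each instance it returns a feasible $\epsilon$-optimal point with probability at least $2/3$.

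\begin{theorem}[Optimality of the exponent]\label{thm:lower}
For each $p\in[1,\infty]$ there is a constant $c_p$ with the following property. Let $n,\tau\ge1$ and $W\ge c_p$. A method that solves all instances of \eqref{eq:prob}--\eqref{eq:smooth} with $n^2B/\epsilon\le W$ and $N,d\le(\tau W)^{c_p}$ needs $\widetilde\Omega(W^{\theta(p)})$ rounds. If $W\ge c_pn\ln W$, it also needs $\widetilde\Omega(W/\tau)$ rounds. No logarithm is lost unless $p\in\{1,2,\infty\}$.
\end{theorem}

For $W\ge c_pn\ln W$, the complexity of this class is therefore $\widetilde\Theta(W/\tau+W^{\theta(p)})$. The exponent tends to $1$ as $p\to2$ from either side, although it equals $1/3$ at $p=2$. This is possible because $c_p\to\infty$: the hard instances need enough dimensions to tell $\ell_p$ from $\ell_2$.

The analyses in \cite{bcfw,wang} assume only bounded curvature. Recall that $C_f^\otimes=\sum_iC_f^{(i)}$. Here $C_f^{(i)}$ is the supremum of $\frac2{t^2}(f(x')-f(x)-\ip{\nabla f(x)}{x'-x})$ over $t\in(0,1]$ and $x'=x+t(s-x)$, where $x,s\in\cM$ differ only in block $i$.

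\begin{theorem}[Curvature alone gives no speedup]\label{thm:curv}
For all $n,\tau\ge1$ and all large $W$, there is a class of convex instances of \eqref{eq:prob} with $nC_f^\otimes/\epsilon\le W$ and $N=O(W^9\log^8(\tau W))$ on which every method needs $\Omega(W)$ rounds. Sequential \bcfw{} solves this class with $O(n+W)$ calls.
\end{theorem}

For instance, $2^W$ workers gain nothing on polytopes with $\mathrm{poly}(W)$ vertices. Curvature bounds the sequential cost of a problem, but it does not say whether that cost can be parallelized.

\begin{example}[\textbf{Structural SVM}]
With regularizer $\frac\lambda2\|\cdot\|_q^2$, $1<q\le2$, the dual of the structural SVM has the form \eqref{eq:smooth}. Each block is a simplex indexed by the label set $\mathcal Y$, and the oracle is loss-augmented decoding \cite{bcfw}. If the feature differences have $\ell_p$ norm at most $R$, then $W=O(pR^2/(\lambda\epsilon))$. For every data set, training takes $\tO((n+W)/\tau+(W\log|\mathcal Y|)^{\theta})$ rounds of decoding, with $\theta=q/2$ for $q<2$ and $\theta=1/3$ for $q=2$.
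\end{example}

\begin{example}[\textbf{Min-max resource sharing and games}]\label{ex:game}
Consider minimizing $\max_{j\le d}(Ax)_j$ over $\cM$, where $\|A_i(s-s')\|_\infty\le R/n$ on each block, $d\ge2$ and $\epsilon\le R$. For $n=1$ this is a zero-sum game with a best-response oracle for one player. Multiplicative weights uses $O(R^2\log d/\epsilon^2)$ rounds \cite{ahk}. The softmax at temperature $\epsilon/(2\ln d)$ is within $\epsilon/2$ of the maximum and is $(2\ln d/\epsilon)$-smooth in $\ell_\infty$. Theorem~\ref{thm:upper} thus gives
\[
\tO\Big(\frac{n+R^2/\epsilon^2}{\tau}+\frac{R\sqrt{\log N}}{\epsilon}\Big)
\]
rounds. Appendix~\ref{app:inst} shows that $\Omega(R/\epsilon)$ rounds are necessary, with $N,d=\mathrm{poly}(\tau,R/\epsilon)$. The oracle must be exact and accept prices of both signs. This distinguishes the setting from boosting with a weak learner, where parallelization is known to fail \cite{kl}.
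\end{example}

\subsection{Convergence with delayed updates}
Number the answers in the order in which the server reads them. Answer $j$ has \emph{delay} $\varkappa_j$ if it was computed from the state reached after $j-1-\varkappa_j$ answers. Our only assumption is that its coins $(i,\xi)$ are independent of the earlier answers, the server's coins, and $\varkappa_1,\dots,\varkappa_j$ taken together. This holds when running times do not depend on the coins. It also holds for arbitrary running times if answers are read in the order of issue.

\begin{theorem}[Arbitrary delays]\label{thm:delay}
In the setting of Theorem~\ref{thm:upper}, fix an integer $\kappa\ge0$. With probability at least $3/4$, the server reads at most
\[
\tO\big(n+W+(\kappa+1)(W\log N)^{\theta(p)}\big)
\]
answers of delay at most $\kappa$ before it stops, and any output satisfies $\Gap(x,y)\le\epsilon$.
\end{theorem}

The algorithm does not use $\kappa$, so one may take the median delay, which is finite even when the mean is not. Delays up to about $W^{1-\theta(p)}$ then cost only logarithmic factors. For comparison, the single-block-update bounds of \cite{wang} multiply $W$ by roughly the expected delay, or by its square root when delays are bounded. A synchronous round has delays $0,\dots,\tau-1$. Hence Theorem~\ref{thm:delay} implies Theorem~\ref{thm:upper}, and by Theorem~\ref{thm:lower} the power of $W$ multiplying $\kappa$ cannot be lowered.

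\section{Conclusion}
We have found the optimal exponent for parallel linear-oracle optimization over products of polytopes in each $\ell_p$ geometry, and shown that asynchrony does not change it. We have also shown that curvature alone permits no speedup. The results concern exact oracles and oracle cost, and the logarithmic factors are not optimized. It remains open to characterize the exponent for general norms and to parallelize the server's own computation.

\appendix
\section{Convergence analysis}
We first analyze a sequential process with slightly wrong queries. The key point is that the progress it makes also pays for all movement of its gradient. We then show that the server simulates this process, and wastes answers only when the gradient moves.

Let $2\le p<\infty$ and define $r$ by $1/r=1/2-1/p=1/q-1/2$. From \eqref{eq:par},
\[
w\ge1,\qquad\gamma\le\tfrac12,\qquad m\le2^\Lambda,\qquad a\le2\gamma/m\le1/(n+2000\Lambda W).
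\]
In particular $na\le1$, so $x$ stays feasible. In every stage $n^2B\le20W$. Hence for $x,x'\in\cM$ and $\sigma\in\R^d$,
\begin{equation}\label{eq:width}
\|A(x-x')\|_p\le n\sqrt B\le w,\qquad \E\max_{s\in\cM}\ip{\sigma\odot\xi}{As}\le w\|\sigma\|_r .
\end{equation}
For the second bound, subtract a fixed vertex in each block. By H\"older's inequality, block $i$ then contributes the maximum of $N$ centered Gaussians of variance at most $B_i\|\sigma\|_r^2$. Its mean is at most $\sqrt{2B_i\ln N}\|\sigma\|_r$.

Smoothness gives the standard inequalities
\begin{equation}\label{eq:fen}
\tfrac12\|\nabla F(Ax)-y\|_q^2\le F(Ax)+F^*(y)-\ip y{Ax}\le\Gap(x,y).
\end{equation}
The function $G^*$ in \eqref{eq:G} is $1$-strongly convex in $\ell_q$. So $G$ is $1$-smooth in $\ell_p$ and satisfies the first inequality of \eqref{eq:fen}. Also $G\le F$. Put
\[
g(x)=G(Ax)+\ip cx,\qquad V_u(x)=G(Ax)+G^*(u)-\ip u{Ax}.
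\]

\subsection{Geometry of the regularizer}
\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(a)] If $z=\nabla G(Ax)$, then $\rho(u,z)^2\le256p\,V_u(x)$ for all $u$.
\item[(b)] $w\|\sigma(u)-\sigma(z)\|_r\le\delta\max\{1,\rho(u,z)^2/\gamma\}$ for all $u,z$.
\item[(c)] Let $9\rho(z,\tilde z)^2\le\gamma$, let $h$ be as in \eqref{eq:h}, and let $\hat z=\tilde z+\sigma(\tilde z)\odot h$. Then $\|h\|_2^2\le9\rho(z,\tilde z)^2/\gamma$ and $w\|\hat z-z\|_q\le\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
Translate so that $\bar y=0$. For a coordinate with $M_j=\max\{|u_j|,|z_j|\}>0$,
\begin{equation}\label{eq:mazur}
\tfrac12|u_j-z_j|\le M_j^{1-q/2}\,|\mu(u)_j-\mu(z)_j|\le2|u_j-z_j| .
\end{equation}
By symmetry and homogeneity it suffices to check $u_j=1$ and $z_j=t\in[-1,1]$. For $t\ge0$ we have $\frac q2(1-t)\le1-t^{q/2}\le1-t$. For $t<0$ we have $1-t\le1+|t|^{q/2}\le2$.

(a) Since $Ax\in\partial G^*(z)$, the number $V_u(x)$ is a Bregman divergence of $G^*$ between $u$ and $z$. It is at least that of $\frac1{32}\|\cdot\|_q^q$. The second derivative of $|t|^q$ is at least $q(q-1)M_j^{q-2}$ between $u_j$ and $z_j$. So $V_u(x)\ge\frac{q(q-1)}{64}\sum_jM_j^{q-2}(u_j-z_j)^2$. Now use \eqref{eq:mazur} and $q(q-1)\ge1/p$.

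For $p=2$, the noise shape is constant and $\hat z=z$, so (b) and (c) are immediate. Let $p>2$, so that $w\gamma^{1/q}=\delta$.

(b) We have $\sigma_j=\sqrt\gamma|\mu_j|^{2/r}$ with $0<2/r<1$. Therefore
\[
\|\sigma(u)-\sigma(z)\|_r\le\sqrt\gamma\,\rho(u,z)^{2/r}=\gamma^{1/q}\big(\rho(u,z)^2/\gamma\big)^{1/r}.
\]

(c) Let $e_j=|\mu(z)_j-\mu(\tilde z)_j|$. If $|z_j|\le2|\tilde z_j|$, then \eqref{eq:mazur} gives $|z_j-\tilde z_j|\le3|\tilde z_j|^{1-q/2}e_j$. Hence $|h_j|\le3e_j/\sqrt\gamma$ and $\hat z_j=z_j$. Otherwise $\hat z_j=\tilde z_j$ and $M_j=|z_j|\le2|z_j-\tilde z_j|$, so \eqref{eq:mazur} gives $|z_j-\tilde z_j|^{q/2}\le3e_j$. Summing squares yields the bound on $h$, and $\|\hat z-z\|_q^q\le9\rho(z,\tilde z)^2\le\gamma$.
\end{proof}

\subsection{Convergence of the duality gap}
An \emph{admissible run} performs Steps 0, 1, 4, 5 and 6 of Algorithm~\ref{alg}, where each update uses
\[
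s=\LO_i\big((1-\gamma)y+\gamma(\hat z+\hat\sigma\odot\xi)\big),\qquad w\|\hat z-z\|_q\le\delta,\qquad w\|\hat\sigma-\sigma(z)\|_r\le\delta .
\]
Given the past and $(\hat z,\hat\sigma)$, the index $i$ must be uniform and $\xi$ an independent standard Gaussian. Otherwise $(\hat z,\hat\sigma)$ may be chosen in any way. The iterates and their function values are bounded, so all expectations below are finite.

Fix a stage starting at $(\bar x,\bar y)$. Put $\bar\Gamma=\Gap(\bar x,\bar y)$ and assume $\E\bar\Gamma\le1$. Define
\[
\Phi(y,\sigma)=\E_\xi\,\phi(y+\gamma\sigma\odot\xi).
\]
By concavity, $\Phi(y,\sigma)\le\phi(y)=\Phi(y,0)$. By \eqref{eq:width},
\begin{equation}\label{eq:lip}
|\Phi(y,\sigma)-\Phi(y,\sigma')|\le\gamma w\|\sigma-\sigma'\|_r .
\end{equation}
Every $z=\nabla G(Ax)$ with $x\in\cM$ satisfies
\begin{equation}\label{eq:beta}
\gamma w\|\sigma(z)\|_r\le\beta:=\delta\big(1+\sqrt{2\bar\Gamma}\big),\qquad \E\beta\le3\delta .
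\end{equation}
For $p=2$ the left side is $w\gamma^{3/2}=\delta$. For $p>2$ it is $w\gamma^{3/2}\|z-\bar y\|_q^{1-q/2}$. Now $\|z-\nabla G(A\bar x)\|_q\le w$ by smoothness, and $\frac12\|\nabla G(A\bar x)-\bar y\|_q^2\le V_{\bar y}(\bar x)\le\bar\Gamma$. So $\|z-\bar y\|_q\le w(1+\sqrt{2\bar\Gamma})$, and \eqref{eq:beta} follows from $\gamma^{3/2}w^{2-q/2}=\delta^{3q/2}w^{2-2q}\le\delta$.

Now fix an epoch with anchor $y$, iterates $x_0,\dots,x_m$ and gradients $z_0,\dots,z_m$. For $u\in\operatorname{dom}G^*$ write $y_u=(1-\gamma)y+\gamma u$ and
\[
\Psi(u)=\frac{\Phi(y_u,\sigma(u))-(1-\gamma)\Phi(y,\sigma(z_0))}{\gamma}-G^*(u).
\]
This function need not be concave, but it is nearly so at distances $\rho\lesssim\sqrt\gamma$.

\begin{lemma}[One step]\label{lem:step}
Consider an update at $x$ with $z=\nabla G(Ax)$, and let $\bar s=\E_\xi\,\LO(y_{\hat z}+\gamma\hat\sigma\odot\xi)\in\cM$. For all $u\in\operatorname{dom}G^*$,
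\begin{align}
\Psi(u)&\le\Psi(z)+\ip{A(\bar s-x)}{u-z}+\delta\big(4+\rho(u,z)^2/\gamma\big),\label{eq:s1}\\
\Psi(z)&\ge g(x)+\ip{\nabla g(x)}{\bar s-x}-\delta\big(7+\rho(z_0,z)^2/\gamma\big)-\beta.\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
Write $\Phi_z=\Phi(y_z,\sigma(z))$. The vector $A\bar s$ is a supergradient of $\Phi(\cdot,\hat\sigma)$ at $y_{\hat z}$. Likewise some $As'$ with $s'\in\cM$ is a supergradient at $y_z$. Since $\ip{A(s'-\bar s)}{\hat z-z}\le\delta$, the latter fact and \eqref{eq:lip} give
\begin{equation}\label{eq:hat}
\Phi(y_{\hat z},\hat\sigma)\le\Phi_z+\ip{A\bar s}{y_{\hat z}-y_z}+2\gamma\delta .
\end{equation}
Combine this with the supergradient inequality at $y_{\hat z}$, with \eqref{eq:lip}, and with Lemma~\ref{lem:geo}(b). For all $y'$ and $u$ we get
\begin{equation}\label{eq:star}
\Phi(y',\sigma(u))\le\Phi_z+\ip{A\bar s}{y'-y_z}+\gamma\delta\big(4+\rho(u,z)^2/\gamma\big).
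\end{equation}
Taking $y'=y_u$ and using $G^*(u)\ge G^*(z)+\ip{Ax}{u-z}$ proves \eqref{eq:s1}.

Next take $y'=y$ and $u=z_0$ in \eqref{eq:star}. As $(1-\gamma)(y_z-y)=\gamma(z-y_z)$, this gives
\[
\Psi(z)\ge\Phi_z+\ip{A\bar s}{z-y_z}-G^*(z)-\delta\big(4+\rho(z_0,z)^2/\gamma\big).
\]
By the definition of $\bar s$ and \eqref{eq:width}, $\Phi(y_{\hat z},\hat\sigma)\ge\ip{A^Ty_{\hat z}+c}{\bar s}-\gamma w\|\hat\sigma\|_r$. With \eqref{eq:beta} and \eqref{eq:hat}, this yields $\Phi_z\ge\ip{A^Ty_z+c}{\bar s}-\beta-3\gamma\delta$. Finally, $\ip{A^Tz+c}{\bar s}-G^*(z)=g(x)+\ip{\nabla g(x)}{\bar s-x}$, which proves \eqref{eq:s2}.
\end{proof}

Define the \emph{potential} of a pair $(x,y)$ and the \emph{variation} of an epoch by
\[
\Gamma=g(x)+G^*(y)-\Phi\big(y,\sigma(\nabla G(Ax))\big),\qquad
\cV=\max_{0\le t_0<\dots<t_k\le m}\ \sum_{l=1}^k\rho(z_{t_{l-1}},z_{t_l})^2 .
\]
The potential is nonnegative, by $\Phi\le\phi$ and weak duality.

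\begin{lemma}[One epoch]\label{lem:epoch}
The potentials $\Gamma$ and $\Gamma^+$ before and after an epoch satisfy
\[
\E\Gamma^+\le(1-\gamma)\E\Gamma+\gamma/8-\delta\,\E\cV .
\]
\end{lemma}
\begin{proof}
Let $\psi_t=\E\Psi(z_t)$ and $\hat\psi_t=\max_{l\le t}\psi_l$. Let $\nu=10\delta+10Wa$ and $\bar\nu=6\Lambda\nu$, so that $\bar\nu\le1/16$. An update has conditional mean $a(\bar s-x_t)$, and the conditional mean of $\frac12\|A(x_{t+1}-x_t)\|_p^2$ is at most $a^2n^2B/2\le10Wa^2$.

\emph{The sequence $\psi_t$ is almost increasing.} For the analysis, append one more admissible update with the same anchor. Fix $j$ and let $v_t=\E V_{z_j}(x_t)$ for $t\ge j$, so that $v_j=0$. Smoothness of $G$, \eqref{eq:s1} and Lemma~\ref{lem:geo}(a) give
\[
v_{t+1}\le\Big(1+\frac{256p\,a\delta}{\gamma}\Big)v_t+a(\psi_t-\psi_j+\nu)\le\Big(1+\frac1{2m}\Big)v_t+a(\psi_t-\psi_j+\nu).
\]
Put $\pi_l=(1+\frac1{2m})^{-l}$, which lies in $[\frac12,1]$ for $l\le m$. Unrolling,
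\begin{equation}\label{eq:unroll}
0\le\pi_tv_{t+1}\le a\sum_{l=j}^t\pi_l(\psi_l-\psi_j+\nu),\qquad j\le t\le m .
\end{equation}
We now use the last-iterate argument of \cite{sz}. Fix $t$ and let $m_j$ be the $\pi$-weighted mean of $\psi_j,\dots,\psi_t$. By \eqref{eq:unroll}, $\psi_j\le m_j+\nu$. For $j<t$ it follows that
\[
m_j-m_{j+1}=\frac{\pi_j(\psi_j-m_j)}{\sum_{l=j+1}^t\pi_l}\le\frac{2\nu}{t-j}.
\]
Since $m_t=\psi_t$, summing gives $\psi_j\le\psi_t+(3+2\Lambda)\nu$. Thus
\begin{equation}\label{eq:mono}
\hat\psi_t+\nu\le\psi_t+\bar\nu .
\end{equation}

\emph{Movement.} By Lemma~\ref{lem:geo}(a), \eqref{eq:unroll} and \eqref{eq:mono}, for $j<t\le m$,
\begin{equation}\label{eq:move}
\E\rho(z_j,z_t)^2\le512p\,a\sum_{l=j}^{t-1}(\hat\psi_l-\hat\psi_j+\bar\nu).
\end{equation}
Define
\[
P=a\sum_{t=0}^{m-1}(\hat\psi_m-\hat\psi_t)=a\sum_{l=1}^ml(\hat\psi_l-\hat\psi_{l-1}).
\]
We chain as in the Rademacher--Menshov inequality. Let $\mathcal I$ consist of $[0,1]$ and all dyadic intervals $[k2^l,(k+1)2^l]\subseteq[0,m]$ with $k\ge1$ and $l\ge0$. They have at most $\Lambda$ different lengths. Every integer interval in $[0,m]$ splits into at most $3\Lambda$ members of $\mathcal I$. As $\rho$ is a metric, $\cV\le3\Lambda\sum_{[j,t]\in\mathcal I}\rho(z_j,z_t)^2$.

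For $[0,1]$, the sum in \eqref{eq:move} equals $\bar\nu$. Every other member has $t-j\le j$, so its sum is at most $\sum_{l=j+1}^tl(\hat\psi_l-\hat\psi_{l-1})+(t-j)\bar\nu$. Members of one length do not overlap, and $am\le2\gamma$. Therefore
\begin{equation}\label{eq:var}
\E\cV\le1536p\Lambda^2(P+2\gamma\bar\nu)=\frac{P+2\gamma\bar\nu}{4\delta}.
\end{equation}

\emph{Progress.} Smoothness, \eqref{eq:s2}, \eqref{eq:beta} and $\rho(z_0,z_t)^2\le\cV$ give
\[
\E g(x_{t+1})\le(1-a)\E g(x_t)+a\big(\hat\psi_t+\nu+\delta\,\E\cV/\gamma\big).
\]
The weights $a(1-a)^{m-1-t}$ sum to $\gamma$ and are each at least $a/2$. Unrolling and using \eqref{eq:mono},
\[
\E g(x_m)\le(1-\gamma)\E g(x_0)+\gamma(\psi_m+\bar\nu)-P/2+\delta\,\E\cV .
\]
The new anchor is $y^+=y_{z_m}$. By convexity of $G^*$,
\[
G^*(y^+)-\Phi(y^+,\sigma(z_m))\le(1-\gamma)\big[G^*(y)-\Phi(y,\sigma(z_0))\big]-\gamma\Psi(z_m).
\]
Take expectations and add the last two displays. The claim follows because $P/2\ge2\delta\,\E\cV-\gamma\bar\nu$ by \eqref{eq:var}, and $2\bar\nu\le1/8$.
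\end{proof}

\begin{lemma}[The whole run]\label{lem:run}
The output of an admissible run satisfies $\E\,\Gap(x,y)\le\epsilon/20$. The variations of its epochs have expected sum at most $3J/\delta$.
\end{lemma}
\begin{proof}
For $y=\nabla F(Ax)$, smoothness gives $\Gap(\LO(y),y)\le\frac12\|A(\LO(y)-x)\|_p^2\le n^2B/2$. So the first stage has $\bar\Gamma\le1$.

Consider a stage with $\E\bar\Gamma\le1$. Its initial potential is at most $\bar\Gamma+\beta$, whose mean is at most $2$. By Lemma~\ref{lem:epoch}, its final potential $\Gamma$ has mean at most $2e^{-3}+1/8\le1/4$. Summing the same lemma shows that its variations have expected sum at most $(2+\gamma K/8)/\delta\le3/\delta$.

Let $(x,y)$ be the final pair and $\Gamma'=\Gap(x,y)$. As $F^*\le G^*$ and $\Phi\le\phi$, we have $\Gamma'\le\Gamma+F(Ax)-G(Ax)$. Test the supremum defining $G(Ax)$ at $\nabla F(Ax)$, and use \eqref{eq:fen}:
\[
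F(Ax)-G(Ax)\le\tfrac1{32}\|\nabla F(Ax)-\bar y\|_q^q\le\tfrac1{32}\big(1+2\,\Gap(x,\bar y)\big).
\]
Moreover $\Gap(x,\bar y)=\Gamma'+\bar\Gamma-\Gap(\bar x,y)\le\Gamma'+\bar\Gamma$. Hence $\E\Gamma'\le\frac14+\frac1{32}+\frac1{16}(\E\Gamma'+1)$, and so $\E\Gamma'\le1/2$. After Step~6 the hypothesis holds for the next stage. In the original scale, the final gap has mean at most $2^{-J}n^2B\le\epsilon/20$.
\end{proof}

\subsection{Convergence with delayed updates}
\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:delay}]
First let $p<\infty$. The number of updates is $S=JKm=\tO(n+W+1/\gamma)$, and $1/\gamma=\tO((W\log N)^{\theta(p)})$. The event that Theorem~\ref{thm:delay} is violated within a given number of answers increases with that number. So we may fix a finite horizon.

\emph{Accepted answers form an admissible run.} Condition on the past, and suppose that the next answer is close. This determines $\tilde z$ and $h$ but not $(i,\xi)$. By Lemma~\ref{lem:geo}(c), $\|h\|_2^2\le1/(8\Lambda_0)$. Let $\varphi$ be the standard Gaussian density. The accepted $\xi$ has sub-density $\min\{\varphi(\xi),\frac12\varphi(\xi-h)\}$. Its mass falls short of that of $\frac12\varphi(\xi-h)$ by at most
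\[
\tfrac12\,\P_{\xi'\sim\varphi}\big(\ip{\xi'}h+\tfrac12\|h\|_2^2>\ln2\big)\le\tfrac12\,\P\big(\ip{\xi'}h>\tfrac12\big)\le\tfrac12e^{-\Lambda_0}=\frac1{40S}.
\]
Using extra randomness, mark a part of the rejection event, of exactly the missing probability, as a \emph{fault}. On a fault, draw a substitute pair with $i$ uniform and $\xi$ from the normalized missing density. Call an acceptance or a fault a \emph{success}.

A close answer is then a success with conditional probability $1/2$. Given success, $i$ is uniform and $\xi-h$ is an independent standard Gaussian. Also
\[
\tilde z+\sigma(\tilde z)\odot\xi=\hat z+\hat\sigma\odot(\xi-h),\qquad\hat z=\tilde z+\sigma(\tilde z)\odot h,\quad\hat\sigma=\sigma(\tilde z),
\]
and this pair $(\hat z,\hat\sigma)$ is allowed by Lemma~\ref{lem:geo}(b) and (c).

Define a reference run as follows. It copies the server until the first fault or the horizon, uses the substitute pair at that fault, and finishes with fresh queries having $\hat z=z$ and $\hat\sigma=\sigma(z)$. This run is admissible. While it copies the server, the expected number of close answers is at most $2S$. So a fault occurs with probability at most $1/20$.

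\emph{Few timely answers fail to be close.} For the reference run, put
\[
Z=JK+\frac{72\Lambda_0}{\gamma}\sum_{\text{epochs}}\cV .
\]
By Lemma~\ref{lem:run}, $\E Z=\tO(1/\gamma)$. Suppose that no fault occurs. Consider the answers after Step~0 that have delay at most $\kappa$ and are not close. There are none if $\kappa=0$. Otherwise, group them by their index $j$ modulo $\kappa$. Within a group, the intervals of states $[j-1-\varkappa_j,\,j-1]$ have disjoint interiors. At most $JK$ of them contain a change of epoch. Each of the others lies in one epoch, and the gradients at its ends satisfy $\rho^2>\gamma/(72\Lambda_0)$. So each group has at most $Z$ members, and there are at most $\kappa Z$ such answers.

\emph{Conclusion.} Step~0 uses at most $n(1+\ln n)$ answers in expectation. Apply Markov's inequality with factor $20$ to this count, to the number of close answers, to $Z$, and to the final gap of the reference run. With probability at least $3/4$, all four bounds hold and there is no fault. Then any output has gap at most $\epsilon$, and the number of answers of delay at most $\kappa$ is at most $20n(1+\ln n)+40S+20\kappa\,\E Z$.

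For $p=\infty$, let $p'=3+\ln(dW\ln N)$. Smoothness in $\ell_\infty$ implies smoothness in $\ell_{p'}$. The constant $B$ grows by a factor at most $d^{2/p'}\le e^2$, and $(W\ln N)^{\theta(p')-1/2}=O(1)$. This proves Theorem~\ref{thm:delay}. Theorem~\ref{thm:upper} is the case $\kappa=\tau-1$, divided by $\tau$.
\end{proof}

\section{Proofs of the lower bounds}
\subsection{A chain hidden behind a wall}
Fix a number of rounds $T$ and let $L=16T$. Points of $\R\times(\R^D)^L$ are written $X=(X_0,X_1,\dots,X_L)$, and we call $X_t$ the $t$-th group.

Let $\cK\subset\R^D$ be finite and symmetric, with support function $h_\cK$. The \emph{wall} consists of the points that have an element of $\cK$ in one group and zeros elsewhere. Let $v_1,\dots,v_L$ be independent copies of a random vector $v\in\R^D$. The \emph{chain vertex} $u_t$ has zeroth coordinate $b_t=1-t/(2L)$, has $v_t$ in group $t$, and is zero elsewhere.

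Let $P_k$ be the convex hull of the wall and $u_1,\dots,u_k$. It contains $0$, which is the given feasible point. Its oracle breaks ties by a fixed order, with the wall first and then $u_1,u_2,\dots$. Instance $k$ has $\cM_i=P_k$ for all $i$. Its objective is $f(x)=f_0(\frac1n\sum_ix_{(i)})$, where $f_0$ is a fixed function.

\begin{lemma}[Hiding]\label{lem:hide}
Suppose that for every $y\in\R^D$,
\begin{equation}\label{eq:hide}
\P\big(|\ip vy|>h_\cK(y)/(4L)\big)\le1/(10\tau TL).
\end{equation}
If $\min_{P_T}f_0-\min_{P_L}f_0>\epsilon$ always, then no method solves all the instances $T$ and $L$ in $T$ rounds.
\end{lemma}
\begin{proof}
Write queries as maximizations. Fix the method's coins, and run it against an oracle that answers from $P_t$ in round $t$. The queries of round $t$ are then independent of $v_t,\dots,v_L$.

For a query $Y$, let $H=\max_kh_\cK(Y_k)\ge0$ be its best value on the wall. By a union bound, with probability at least $9/10$, every query of every round $t$ satisfies $|\ip{v_k}{Y_k}|\le H/(4L)$ for all $k\ge t$. For $k>t$ put $\eta=b_k/b_t\le1-1/(2L)$. On this event,
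\[
\ip{u_k}Y=\eta\ip{u_t}Y-\eta\ip{v_t}{Y_t}+\ip{v_k}{Y_k}\le\eta\ip{u_t}Y+(1-\eta)H .
\]
So $u_k$ is no better than the best of $u_t$ and the wall. The oracles of $P_T$ and $P_L$ therefore give the same answers as in this run, and the method has the same output on both instances.

A method that solves both succeeds on both with probability at least $1/3$. Some common output is then feasible for instance $T$ and $\epsilon$-optimal for instance $L$, a contradiction.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
Let $|\cdot|$ be a norm on $\R^D$ with dual norm $|\cdot|_*$. Suppose that $|v|=\alpha$ always, and that each $v$ has a vector $v^*$ with $|v^*|_*=1$, $\ip{v^*}v=\alpha$ and $h_\cK(v^*)\le\alpha/32$. For $2\le p_1<\infty$ define
\[
f_0(X)=\tfrac12\Big(\sum_{t=1}^L|X_t|^{p_1}\Big)^{2/p_1}-\zeta X_0,\qquad\zeta=\alpha^2L^{2/p_1-2}.
\]
Then $\min_{P_T}f_0-\min_{P_L}f_0\ge\zeta/16$.
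\end{lemma}
\begin{proof}
The point $\frac1{2L}\sum_tu_t\in P_L$ has value at most $\zeta/8-\zeta/4=-\zeta/8$.

Let $X\in P_T$ put total weight $\pi$ on the chain, and let $\pi'=\max\{0,\pi-1/32\}$. Then
\begin{equation}\label{eq:trunc}
X_0\le\pi'+\tfrac1{32},\qquad\sum_{t\le T}|X_t|\ge\max\Big\{0,\sum_{t\le T}\ip{v_t^*}{X_t}\Big\}\ge\alpha\pi' .
\end{equation}
By H\"older's inequality, the first term of $f_0$ is at least $\frac12\alpha^2\pi'^2T^{2/p_1-2}\ge8\zeta\pi'^2$. Hence $f_0(X)\ge\zeta(8\pi'^2-\pi'-1/32)\ge-\zeta/16$.
\end{proof}

\subsection{The hard instances}\label{app:inst}
We take $\epsilon=\zeta/32$ and $\lambda=\ln(20\tau TL)$. The dimension $D$ is a power of two, and $U$ is the symmetric $D\times D$ Hadamard matrix. It has entries $\pm1$ and $U^2=DI$, so $\|Uy\|_\infty\ge\|y\|_2$. We use the standard fact that $\frac12\|\cdot\|_s^2$ is $(s-1)$-smooth in $\ell_s$ for $s\ge2$.

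\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Take $|\cdot|=\|\cdot\|_4$ and $p_1=2$. Let $k$ be the least power of two with $k\ge(8L\lambda)^4$, and arrange the $D=k^2$ coordinates in $k$ rows. Independently in each row, $v$ has one nonzero entry $\pm k^{-1/4}$, with uniform position and sign. Thus $\alpha=1$. Let
\[
\cK=\{\pm e_j,\ \pm k^{-1/2}Ue_j:\ j\le D\},
\]
whose elements have $\ell_4$ norm $1$. The vector $v^*=k^{-1/2}v$ has $\|v^*\|_{4/3}=\ip{v^*}v=1$ and $h_\cK(v^*)\le k^{-1/4}\le1/32$.

The variable $k^{1/4}\ip vy$ is a sum of independent centered terms. Each is bounded by $\|y\|_\infty\le h_\cK(y)$, and their total variance is $\|y\|_2^2/k\le h_\cK(y)^2$. By Bernstein's inequality, $|\ip vy|\le2\lambda k^{-1/4}h_\cK(y)$ except with probability $2e^{-\lambda}$. This gives \eqref{eq:hide}.

By the two lemmas, $T$ rounds do not suffice for $\epsilon=1/(512T)$. Each block has $C_f^{(i)}\le3(2/n)^2$, so $nC_f^\otimes/\epsilon\le6144T$. Take $T=\lfloor W/6144\rfloor$. The number of vertices is at most $L(4k^2+1)=O(T^9\lambda^8)$.

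Finally, the initial error $e_0$ is at most $\zeta=32\epsilon$. The bound $2n(C_f^\otimes+e_0)/(t+2n)$ on the expected error of \bcfw{} after $t$ calls \cite[Theorem~2]{bcfw} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, first bound]
In each case we exhibit linear coordinates for $(X_1,\dots,X_L)$ in which the vertices have $\ell_p$ norm at most $e$ and the nonlinear part of $f_0$ is $L_0$-smooth in $\ell_p$. The instance then has the form \eqref{eq:smooth} with $n^2B=O(L_0)$, so $n^2B/\epsilon=O(L_0/\zeta)$. We take the largest $T$ for which this is at most $W$. In all cases $D$ and the number of vertices are polynomial in $\tau T$, with degree depending only on $p$.

\emph{The case $p=2$.} Take the Euclidean norm, $p_1=2$ and $\cK=\{\pm e_j\}$. Let $v$ be uniform on $\{\pm\alpha/\sqrt D\}^D$ with $\alpha=1/(4L\sqrt{2\lambda})$. Since $\|y\|_2\le\sqrt Dh_\cK(y)$, Hoeffding's inequality gives \eqref{eq:hide}. With $v^*=v/\alpha$ and $D\ge(32/\alpha)^2$, Lemma~\ref{lem:sep} applies. Here $L_0=1$ and $1/\zeta=O(T^3\lambda)$.

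\emph{A wall for the other cases.} For an exponent $s>2$, take $|\cdot|=\|\cdot\|_s$ and
\[
Q=D^{-1/s}U,\qquad\cK=\{\pm Qe_j/32:\ j\le D\},\qquad v=v^*=e_j\ \text{ with $j$ uniform}.
\]
Then $\alpha=1$ and $h_\cK(v^*)\le1/32$. Also $h_\cK(y)\ge D^{-1/s}\|y\|_2/32$, while $\E\ip vy^2=\|y\|_2^2/D$. By Chebyshev's inequality, \eqref{eq:hide} holds once $D^{1-2/s}\ge10\tau TL(128L)^2$. For $p\in\{1,\infty\}$ we use $s=\ln(LD)$, so that $D^{1-2/s}\ge D/e^2$.

\emph{The case $2<p\le\infty$.} Take $p_1=s$, with $s=p$ when $p$ is finite. The nonlinear part of $f_0$ is $\frac12\|\cdot\|_s^2$ on $\R^{LD}$. For finite $p$ we have $L_0=p-1$ and $1/\zeta=L^{2-2/p}=L^{1/\theta(p)}$. For $p=\infty$ we have $L_0\le e^2s$ and $1/\zeta\le L^2$.

\emph{The case $1\le p<2$.} Take $p_1=2$, so that $1/\zeta=L$. Take $s=q$ when $p>1$. Then $\|Qy\|_s\le\|y\|_p$ for all $y$. For $p>1$ this is the Hausdorff--Young inequality, obtained by interpolating $\|U\|_{1\to\infty}=1$ and $\|U\|_{2\to2}=\sqrt D$. For $p=1$ it is immediate.

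Use the coordinates $Y_t=Q^{-1}X_t$. The nonlinear part of $f_0$ becomes $\frac12\sum_t\|QY_t\|_s^2$. It is $(s-1)$-smooth in $\ell_p$, because $\sum_t\|QY_t\|_s^2\le\sum_t\|Y_t\|_p^2\le\|Y\|_p^2$ when $p\le2$. Wall vertices become $\pm e_j/32$. Chain vertices become $D^{1/s-1}Ue_j$, of $\ell_p$ norm $D^{1/s+1/p-1}\le e$.
\end{proof}

\begin{proof}[Proof of the lower bound in Example~\ref{ex:game}]
Use the last wall with $s=4$, and let $f_0(X)=\max_{t\ge1}\|X_t\|_\infty-4X_0/L$. This is a maximum of $2LD$ linear functions, each varying by at most $3$ on $P_L$. At $\frac1L\sum_tu_t$ its value is at most $-1/L$. On $P_T$, \eqref{eq:trunc} holds for the norm $\|\cdot\|_\infty$, so
\[
f_0\ge\pi'/T-4(\pi'+1/32)/L\ge-1/(8L).
\]
By Lemma~\ref{lem:hide}, $T$ rounds do not suffice for $R=3$ and $\epsilon=1/(2L)$.
\end{proof}

\subsection{The total number of calls}
\begin{proof}[Proof of Theorem~\ref{thm:lower}, second bound]
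This is a randomized form of the sparsity argument in \cite{jaggi}. Each block has coordinates $e_0$ and $e_{t,j}$ for $t,j\le k$. Let $\cM_i$ be the convex hull of $e_0$, which is the given point, and of $k$ \emph{hidden} vertices $\pm e_{t,j_{it}}$, one for each $t$. The signs and positions are independent and uniform.

Let $f(x)=\frac12\|A_0x\|_s^2$. For $p\le2$, take $s=2$ and $A_0=I$. For $p>2$, let $d$ be the least power of two with $d\ge n(k^2+1)$. Take $s=p$, or $s=\ln d$ if $p=\infty$, and let $A_0$ consist of distinct columns of the $d\times d$ Hadamard matrix, scaled by $d^{-1/s}$. In all cases $\|A_0x\|_s\ge\|x\|_2$ and $B=O(s)$. With $\epsilon=sn/k$ we have $n^2B/\epsilon=O(nk)$. So we may take $k=\Theta(W/n)$, and the hypothesis on $W$ ensures $k\ge24s$.

Average the hidden vertices in each block. By Khintchine's inequality, this point has expected value at most $sn/(2k)$. So $\min f\le5sn/k$ with probability at least $9/10$. On that event, a feasible $\epsilon$-optimal $x$ has $\|x\|_2^2\le12sn/k$ and $\|x\|_1=n$. By Cauchy--Schwarz it has at least $nk/(12s)$ nonzero entries. At least $H=nk/(24s)\ge1$ of them belong to hidden vertices.

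A fixed vector with that many such entries is feasible with probability at most $(2k)^{-H}$. A call has at most $2k^2+1\le(2k)^2$ possible answers. For fixed coins, a method making at most $H/4$ calls thus has at most $(2k)^{H/2}$ possible outputs. Its success probability is at most $1/10+(2k)^{-H/2}<2/3$. Hence $\Omega(W/s)$ calls, and $\Omega(W/(s\tau))$ rounds, are needed.
\end{proof}

\end{document}
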